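# Minimax rates for a robust marginal location with missing responses, many normal covariates and non-normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately a regression model alone determines the median, or a monotone $M$-location, of a response that is missing at random. The regression is linear, with signal bounded away from zero and infinity, and the number of complete cases per covariate tends to $\kappa\in(0,\infty)$. The covariates of the complete cases are standard normal. The response probability is unknown and bounded below. The errors are symmetric and need no moments.

Suppose that the error law $F$ has a positive density, finite Fisher information $I(F)$ and a positive nonincreasing characteristic function $\varphi$. We prove that the marginal median can be estimated at some polynomial rate if and only if $\varphi$ has Gaussian decay. For $\kappa>1$, the constants in the rate are governed by the equation $\kappa\,h\,I(F*N(0,h))=1$. With Student $t_\nu$ errors its root $h$ is unique, and the rate is $\exp\{-(\nu\log n/h)^{1/2}\}$, up to a factor in the exponent that tends to one as the bound on the signal grows. Attaining this rate does not require knowledge of $F$.

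Over any symmetric contamination neighborhood of the normal law, the minimax rate is exactly $(\log n)^{-1/2}$. In all these cases the mean of the regression function is root-$n$ estimable.

*AMS Subject Classification:* Primary 62F35, Secondary 62C20, 62D10.

*Key words and phrases:* Deconvolution, Double Protection, Fisher Information, $M$-location Functionals, Missing at Random, Proportional Asymptotics.

## 1 Introduction

Suppose that a response and its covariates are related by
$$Y=\mathbf X^{\mathrm T}\beta+g(T)+\epsilon,\qquad \mathbf X\in\mathbb R^d, \tag{1}$$
and that $Y$ is recorded only when an indicator $\delta$ equals one. If $Y$ is missing at random, its marginal distribution can be recovered by weighting the complete cases or by predicting the missing responses. An estimator is doubly protected when either device suffices.

Bianco, Boente, González-Manteiga and Pérez-González (2008) introduced both kinds of estimators for a robust marginal location under (1), allowing symmetric errors without moments. Their prediction-based estimator needs the regression function to be symmetrically distributed. In their Section 4.1 they argued that double protection, which is automatic for the mean, is obstructed by the nonlinearity of a bounded score.

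In fixed dimension this obstruction was later removed. Fitted values can be convolved with residuals (Müller, 2009; Sued and Yohai, 2013), and doubly protected quantile estimators are available (Díaz, 2017; Sued, Valdora and Yohai, 2020). These methods draw protection from the regression model by estimating it consistently. When $d$ is proportional to the sample size, consistent estimation is impossible. The mean can still be recovered (Yadlowsky, 2022; Celentano and Wainwright, 2023; Chen, Liu and Mukherjee, 2024), because prediction errors average out. For nonlinear targets, the closest result we know is due to O'Reilly (1975). He determined when the distribution of a future response has an unbiased estimator under normal errors.

We determine what the regression model delivers for a bounded score, in proportional dimension and under the error laws that motivate robust methods. In this regime the obstruction noticed by Bianco et al. applies to every estimator. With Student, logistic or Laplace errors, neither the median nor Huber's location can be estimated at any polynomial rate. This holds for every fixed number of complete cases per covariate, and even if the error law is known. We prove upper and lower bounds for $g\equiv0$ and standard normal covariates among the complete cases. The lower bounds therefore hold in every partially linear model that contains this one.

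The upper bounds combine approximate message passing (Bayati and Montanari, 2011; Donoho and Montanari, 2016) with Fourier deconvolution (Fan, 1991; Butucea and Comte, 2009). The Fisher information equation below is known from the theory of prediction error. See Bean, Bickel, El Karoui and Yu (2013) for $M$-estimators with log-concave errors, and Barbier et al. (2019) for Bayes risks.

The main work is in the lower bounds. For non-normal errors the posterior law of $\beta$ is not explicit and need not be log-concave, and we need exponential control of it. We show that even a list of $e^{cd}$ candidates cannot approximate $\beta$ better than the Fisher information equation allows. We then split the posterior into pieces on which an oscillating missingness mechanism cannot be detected.

Section 2 defines the estimators and Section 3 states the results. Section 4 discusses their limits. All proofs are in the Appendix.

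## 2 Proposals

We observe $n$ independent copies $(\delta_iy_i,\mathbf x_i,\delta_i)$ of $(\delta Y,\mathbf X,\delta)$, where
$$Y=Z+\epsilon,\qquad Z=\mathbf X^{\mathrm T}\beta .$$
The error $\epsilon$ is independent of $(\mathbf X,\delta)$ and has a symmetric law $F$. We write $p(\mathbf x)=P(\delta=1\mid\mathbf X=\mathbf x)$.

Fix $\eta\in(0,1/3)$ and split the sample into three blocks, of sizes $n-2m$, $m$ and $m$, with $m=\lfloor\eta n\rfloor$. Let $\chi=\tanh$.

### 2.1 Estimators of the regression parameter

Let $\mathcal S\subset C_c^\infty(\mathbb R)$ be countable and dense in $C^1_c(\mathbb R)$ for the norm $\|s\|_\infty+\|s'\|_\infty$. Fix an enumeration of the finite nonempty sequences of elements of $\mathcal S$. Functions act on vectors coordinatewise, and $\operatorname{ave}$ denotes an average.

- **Step 1.** Let $\mathbb X$ and $\mathbf y$ be the design matrix and responses of the $N$ complete cases in the first block. For each of the first $\lceil\log n\rceil$ sequences $(s_0,\dots,s_{k-1})$, start from $\mathbf b_0=0$, $\mathbf m_{-1}=0$ and compute
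$$\mathbf z_j=\mathbf y-\mathbb X\mathbf b_j+\frac dN\mathbf m_{j-1},\qquad \mathbf m_j=\frac{s_j(\mathbf z_j)}{\operatorname{ave}s_j'(\mathbf z_j)},\qquad \mathbf b_{j+1}=\mathbf b_j+\frac1N\mathbb X^{\mathrm T}\mathbf m_j. \tag{2}$$
The candidates are the vectors $\mathbf b_k$ and the vector $\mathbb X^{\mathrm T}\chi(\mathbf y)$, normalized to length one. Undefined candidates are discarded.

- **Step 2.** Let $\mathbf u$ be the first candidate that maximizes $\sum\delta_i\chi(y_i)\mathbf x_i^{\mathrm T}\mathbf u$, where the sum is over the second block.

- **Step 3.** Averaging over the complete cases of the third block, put
$$\widehat\mu=\operatorname{ave}\chi'(y_i),\qquad \widehat\rho=\frac{\operatorname{ave}\chi(y_i)\mathbf x_i^{\mathrm T}\mathbf u}{\widehat\mu},\qquad \widehat q=\frac{\operatorname{ave}_{i\ne j}\chi(y_i)\chi(y_j)\mathbf x_i^{\mathrm T}\mathbf x_j}{\widehat\mu^2}.$$
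Define $\widehat\beta=(\widehat q/\widehat\rho)\,\mathbf u$ and $\widehat r^{\,2}=(\|\widehat\beta\|^2-\widehat q)_+$.

Step 3 is a method of moments of the kind used by Chen, Liu and Mukherjee (2024). It makes the fitted values behave like $Z$ plus independent $N(0,\widehat r^{\,2})$ noise. None of the three steps uses $F$.

### 2.2 Estimation of the marginal location

Let $\xi$ be independent of $Z$, with a symmetric law $G$ and characteristic function $\varphi$. Put
$$\Psi(z)=E\operatorname{sign}(z+\xi),\qquad \lambda(a)=E\Psi(Z-a).$$
Our target $\theta$ is the root of $\lambda$, that is, the median of $Z+\xi$.

This formulation covers every odd, bounded, nondecreasing score $\psi\not\equiv0$ with a fixed scale. Let $G_\psi$ be the law proportional to $d\psi$, and let $\varphi_\psi$ be its characteristic function. Then $G=F*G_\psi$ gives the $M$-location of $Y$, and in particular $G=F$ gives the median of $Y$. The choice $G=G_\psi$ gives the $M$-location of $Z$, which is the averaged $M$-functional of Bianco et al. (2008).

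Let $w:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[0,1-\eta]$ and to zero on $[1,\infty)$. Put $\Omega^2=(1-\eta)\log n/(\widehat r^{\,2}+\eta)$. Averaging over all units of the third block, define
$$\widehat\varphi_Z(t)=e^{\widehat r^{2}t^2/2}\operatorname{ave}e^{\mathrm it\mathbf x_i^{\mathrm T}\widehat\beta},\qquad \widehat\lambda(a)=\frac2\pi\int_0^\infty w(t/\Omega)\,\varphi(t)\operatorname{Im}\{e^{-\mathrm ita}\widehat\varphi_Z(t)\}\frac{dt}t. \tag{3}$$

- **Deconvolved estimate.** When $G$ is known, $\widehat\theta$ is a zero of $\widehat\lambda$ closest to the origin.

- **Adaptive deconvolved estimate.** When $G=F*G_\psi$ with $F$ unknown, $\widetilde\theta$ is defined in the same way, with $\varphi$ replaced by $\widehat\varphi_F\varphi_\psi$. Here $\widehat\varphi_F(t)$ is $e^{\widehat r^{2}t^2/2}\operatorname{ave}\cos\{t(y_i-\mathbf x_i^{\mathrm T}\widehat\beta)\}$, computed from the complete cases of the third block and truncated to $[-1,1]$.

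An estimate that is undefined is set to zero.

## 3 Main results

Fix $0<A<\bar p<1$ and $0<\tau_0<\tau<\infty$. We use the following conditions.

**A1** $P(\delta=1)=\bar p$, $\inf_{\mathbf x}p(\mathbf x)\ge A$ and $\tau_0\le\|\beta\|\le\tau$. Given $\delta=1$, $\mathbf X\sim N(0,\mathbf I_d)$. Moreover, $n\bar p/d\to\kappa\in(0,\infty)$.

**A2** $F$ has a positive, absolutely continuous density $f$, and $I(F)=\int f'^2/f<\infty$.

**A3** $\varphi$ is positive and nonincreasing on $[0,\infty)$.

Condition **A3** holds when $G$ is a scale mixture of centered normal laws. This covers the median and the scores $\tanh$ and $\arctan$, under Student, logistic, Laplace or symmetric stable errors, and under finite normal scale mixtures.

For given $F$, let $\mathcal P_n$ be the class of laws that satisfy **A1**. A rate $r_n$ is *attainable* if some estimator has error $O_P(r_n)$ uniformly over $\mathcal P_n$. It is a *lower rate* if there is $c>0$ such that, for all large $n$, every estimator $\theta_n$ satisfies
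$$\sup_{P\in\mathcal P_n}P(|\theta_n-\theta|\ge c\,r_n)\ge c .$$
In both definitions the estimators may use $F$ and $G$.

The difficulty of the regression problem enters through
$$\Gamma(h)=\kappa\,h\,I\big(F*N(0,h)\big).$$
Under **A2** this function is continuous, with $\Gamma(0)=0$ and $\Gamma(\infty)=\kappa$ (Lemma 5.1). Let $h_\tau$ be the smallest root of $h/\tau^2+\Gamma(h)=1$. When $\kappa>1$, let $h_-$ and $h_+$ be the smallest and largest roots of $\Gamma(h)=1$. Then $h_\tau\uparrow h_-$ as $\tau\to\infty$.

With $\omega_n(h)=(\log n/h)^{1/2}$, put
$$R_n(h)=\sup_{t\ge0}\frac{|\varphi(t)|}{1+t}\min\Big\{1,\frac{e^{ht^2/2}}{\sqrt n}\Big\},\qquad B_n(h)=\int_{\omega_n(h)}^\infty\frac{|\varphi(t)|}t\,dt .$$

**Theorem 3.1.** *Assume **A1** and **A2**.*

*a) If **A3** holds, then $R_n(h)$ is a lower rate for every $0<h<h_\tau$. In particular, so is $\varphi(\omega_n(h))/\omega_n(h)$.*

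*b) Let $G$ be any symmetric law. If $\Psi$ is not the restriction of an entire function, then no rate $n^{-c}$ with $c>0$ is attainable.*

**Theorem 3.2.** *Assume **A1** and **A2**. Let $\kappa>1$ and $h>h_+$, and take $\eta$ small enough. Then, uniformly over $\mathcal P_n$:*

*a) $\widehat\theta-\theta=O_P\{R_n(h)+B_n(h)\}$.*

*b) If $G=F*G_\psi$, then $\widetilde\theta-\theta=O_P\{n^{-\eta/2}+B_n(h)\}$.*

*c) The average of $\mathbf x_i^{\mathrm T}\widehat\beta$ over the third block equals $EZ+O_P(n^{-1/2})$.*

*If the $j$-th distributional derivative of $\Psi$ is a finite measure, then $B_n(h)$ may be replaced by $(\log n)^{-j/2}$. For arbitrary $\kappa>0$ and $\eta\in(0,1/3)$, all these conclusions hold for some finite $h$.*

Recall that $F$ is self-decomposable if, for every $c\in(0,1)$, $\epsilon$ has the law of $c\epsilon$ plus an independent variable. The Laplace, logistic and stable laws are self-decomposable, and so are the Student laws (Halgreen, 1979).

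**Corollary 3.1.** *Assume **A1** to **A3**.*

*a) Some rate $n^{-c}$ with $c>0$ is attainable if and only if $\varphi(t)=O(e^{-st^2})$ for some $s>0$.*

*b) Let $\kappa>1$ and $h_-=h_+=h_*$, which holds whenever $F$ is self-decomposable. Suppose that $-\log\varphi(t)\sim c\,t^\gamma$ as $t\to\infty$, with $c>0$ and $0<\gamma\le2$, and put*
$$e_n=\min\big\{c(\log n/h_*)^{\gamma/2},\ \tfrac12\log n\big\}.$$
*For every $\varrho>0$, the rate $e^{-(1-\varrho)e_n}$ is attainable, and $e^{-(1+\varrho)e_n}$ is a lower rate once $\tau$ is large enough. If $\gamma<2$ and $G=F*G_\psi$, the former rate is attained by $\widetilde\theta$ with $\eta$ small.*

*c) For the median of $Y$ under Laplace errors, $(\log n)^{-3/2}$ is both attainable and a lower rate. For the median of $Z$, the same is true of $(\log n)^{-1/2}$.*

For the median of $Y$, part b) gives the following exponents.

| Error law | $e_n$ |
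|---|---|
| Student $t_\nu$, including Cauchy | $(\nu\log n/h_*)^{1/2}$ |
| Standard logistic | $\pi(\log n/h_*)^{1/2}$ |
| Standard symmetric stable of index $\gamma<2$ | $(\log n/h_*)^{\gamma/2}$ |

The last result concerns the neighborhoods in Remark 2.1.1 of Bianco et al. (2008), with normal center:
$$\mathcal F_\alpha=\{(1-\alpha)N(0,1)+\alpha H:\ H\text{ symmetric}\}.$$

**Theorem 3.3.** *Assume **A1**, fix $0<\alpha<1$, and let $F$ range over $\mathcal F_\alpha$ in the definition of $\mathcal P_n$. For the median of $Y$, $(\log n)^{-1/2}$ is a lower rate, and $\widetilde\theta$ attains it.*

### 3.1 Some comments

If $p$ is known, the inverse probability weighted $M$-estimate is root-$n$ consistent in any dimension, since its estimating function is a monotone average of bounded independent terms. Theorem 3.1 shows how much weaker the protection from the regression model can be. In its proof $p$ can be kept as close to the constant $\bar p$ as we wish. Thus an arbitrarily small fixed error in a working model for $p$ is enough to cause the loss.

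Huber's score with constant $k$ does not satisfy **A3**, but Theorem 3.1 b) applies to it. In that case $\Psi''(z)=\{f(z+k)-f(z-k)\}/k$. This function has complex singularities for Student and logistic errors, and corners for Laplace errors.

The results also explain the symmetry assumption of Bianco et al. If $Z$ is symmetrically distributed, then $\theta=EZ$, and Theorem 3.2 c) restores the root-$n$ rate. With many covariates, that assumption can therefore separate a parametric rate from a subpolynomial one.

Normal errors are exceptional. For $F=G=N(0,\sigma^2)$ and $\kappa>1$ we have $h_*=\sigma^2/(\kappa-1)$, and $e_n=\frac12\log n$ exactly when $h_*\le\sigma^2$. This parallels O'Reilly's (1975) criterion for extrapolation. By Theorem 3.3, no polynomial rate for the median survives any fixed amount of symmetric contamination.

## 4 Final comments

Under **A1** to **A3**, two features of the error law control the estimation of the marginal median. Its Fisher information after Gaussian smoothing fixes the noise that remains in the best fitted values. Its characteristic function fixes the cost of removing that noise.

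The results have several limits. The upper bounds use normal complete-case covariates with known mean and covariance, and they do not include the estimation of $g$. The polynomial rates of Theorem 3.2 a) require $G$ to be known. The constants in Corollary 3.1 b) agree only as $\tau\to\infty$, and when $\Gamma(h)=1$ has several roots we only bracket them. Redescending scores are not covered.

## 5 Appendix

Below, $c$ and $C$ denote positive constants that do not depend on $n$, and $\zeta$ is a standard normal variable independent of everything else. For a matrix, $\|\cdot\|$ is the operator norm.

Under **A1**, the law of $\mathbf X$ has density $\bar p/p(\mathbf x)\in[\bar p,\bar p/A]$ with respect to $N(0,\mathbf I_d)$. Hence $Z$ has a positive and uniformly bounded density, and $\lambda$ is strictly decreasing and uniformly Lipschitz. Also,
$$E(\mathbf X^{\mathrm T}\mathbf v)^2\le C\|\mathbf v\|^2,\qquad E\big|\|\mathbf X\|/\sqrt d-1\big|\le C/\sqrt d. \tag{4}$$

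### 5.1 Fisher information and lists of candidates

We use the formula (Huber, 1981, Chapter 4)
$$I(H)=\sup_{s\in C_c^1}\frac{(\int s'\,dH)^2}{\int s^2\,dH}. \tag{5}$$

Assume **A2** and put $\ell=-f'/f$. For $V\sim\nu$ square integrable and independent of $\epsilon$, define
$$K(\nu)=E\big[E(V\mid V+\epsilon)\,E(\ell(\epsilon)\mid V+\epsilon)\big].$$
Then $K(\nu)^2\le I(F)EV^2$. If $\nu=N(0,h)$ and $f_h$ is the density of $V+\epsilon$, the two conditional expectations are $-hf_h'/f_h$ and $-f_h'/f_h$. Hence $\kappa K(N(0,h))=\Gamma(h)$.

**Lemma 5.1.** *Assume **A2**.*

*a) $K$ is weakly continuous on each compact set $\mathcal K_M=\{\nu:\int x^4d\nu\le M\}$.*

*b) $\Gamma$ is continuous, $0\le\Gamma\le\kappa$, $\Gamma(0)=0$ and $\Gamma(\infty)=\kappa$.*

*c) If $F$ is self-decomposable, then $\Gamma$ is strictly increasing.*

PROOF. a) Replace $\ell$ by a bounded continuous function close to it in $L^2(F)$. In the first factor, replace $V$ by its clipping at a high level, keeping the conditioning variable. Conditional expectation contracts $L^2$, so the change in $K$ is uniformly small on $\mathcal K_M$.

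The modified functional has the form $\int a_\nu b_\nu/f_\nu\,dy$, where $f_\nu=f*\nu>0$ and $|a_\nu|,|b_\nu|\le Cf_\nu$. At each $y$, the three functions are $\nu$-integrals of bounded continuous functions. Since $\int f_\nu=1$, generalized dominated convergence gives continuity.

b) Continuity follows from a). We have $\Gamma(h)=\kappa I(\epsilon/\sqrt h+\zeta)\le\kappa$, because convolution does not increase Fisher information. By (5), $I$ is weakly lower semicontinuous, which gives the limit at infinity.

c) Let $h_1<h_2$ and $W=\epsilon/\sqrt{h_2}+\zeta$. Then $\epsilon/\sqrt{h_1}+\zeta$ has the law of $W+V$ with $V$ independent and nondegenerate, so $\Gamma(h_1)\le\Gamma(h_2)$. Equality would make the score of $W$ a function of $W+V$, and hence periodic. The density of $W$ would then be a periodic function times an exponential, which is not integrable. □

In the next lemma, $\mathcal D$ consists of $N$ observations $(\mathbf x_i,\mathbf x_i^{\mathrm T}\beta+\epsilon_i)$ with $\mathbf x_i\sim N(0,\mathbf I_d)$, and $N/d\to\kappa$.

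**Lemma 5.2.** *Assume **A2**, let $\beta\sim N(0,v\mathbf I_d/d)$, and suppose that $h>0$ satisfies*
$$\max_{0\le x\le h}\{x/v+\Gamma(x)\}<1. \tag{6}$$
*There are $c_0,c_1>0$ such that, for large $d$, every $\mathcal D$-measurable list $\mathcal L$ of at most $e^{c_1d}$ points satisfies*
$$P\big(\|\beta-\mathbf b\|^2\ge h\text{ for all }\mathbf b\in\mathcal L\big)\ge c_0. \tag{7}$$

PROOF. We first treat single estimators. Suppose that, along a subsequence, some possibly randomized estimators satisfy
$$P(\|\widetilde\beta-\beta\|^2\le h)\to1. \tag{8}$$
We derive a contradiction in (i) to (iii), and pass to lists in (iv).

Any prior $N(0,\mathbf I_d/L)$ with $L\ge d/v$ also admits estimators satisfying (8). Indeed, one can add a known independent normal vector to $\beta$ by transforming the responses.

*(i) Choice of the prior.* Under the prior $N(0,\mathbf I_d/L)$, let $\mathbf b$ and $\mathbf C$ be the posterior mean and covariance, and let $\mathcal R(L)=E\operatorname{tr}\mathbf C$. Suppose that we also observe $\beta$ plus independent $N(0,\mathbf I_d)$ noise.

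Conditioning first on this observation and translating $\beta$ shows that the Bayes risk becomes $\mathcal R(L+1)$. Conditioning first on $\mathcal D$ and using the best linear update shows that
$$E\operatorname{tr}\{\mathbf C^2(\mathbf I+\mathbf C)^{-1}\}\le\mathcal R(L)-\mathcal R(L+1).$$
Sum over $L=d/v+j$ for $0\le j<\sqrt d$. The total is at most $v$. Hence we can choose $L$ with $d/L\to v$ such that $\|\mathbf C\|\to0$ and $\operatorname{tr}\mathbf C^2\to0$ in probability. We use this prior until the end of (iii). This device goes back to Eldan (2020).

*(ii) The predictive law.* Put $\Delta=\beta-\mathbf b$ and $H=\operatorname{tr}\mathbf C$. Let $\Delta'$ be a conditionally independent copy of $\Delta$ given $\mathcal D$. All moments of $\|\Delta\|$ and $\|\mathbf b\|$ are bounded.

The conditional second moments of $\Delta^{\mathrm T}\mathbf b$ and $\Delta^{\mathrm T}\Delta'$ are $\mathbf b^{\mathrm T}\mathbf C\mathbf b$ and $\operatorname{tr}\mathbf C^2$. So both variables tend to zero in probability. Since $\|\beta\|^2\to v$, it follows that $\|\Delta\|^2-(v-\|\mathbf b\|^2)\to0$ in $L^2$. Because $H=E(\|\Delta\|^2\mid\mathcal D)$, we also have $\|\Delta\|^2-H\to0$ in $L^2$.

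Take a new $\mathbf x\sim N(0,\mathbf I_d)$. Let $\nu$ be the law of $V=\mathbf x^{\mathrm T}\Delta$ given $(\mathcal D,\mathbf x)$, and let $\varphi_\nu$ be its characteristic function. As in Diaconis and Freedman (1984), for each $t$,
$$E|\varphi_\nu(t)-e^{-Ht^2/2}|^2=E\big[e^{-t^2\|\Delta-\Delta'\|^2/2}-2e^{-t^2(H+\|\Delta\|^2)/2}+e^{-t^2H}\big]\to0 .$$

Both $\nu$ and $N(0,H)$ lie in $\mathcal K_M$ with probability at least $1-C/M$. On that compact set, the $L^2(e^{-t^2}dt)$ distance between characteristic functions metrizes weak convergence, and $K$ is uniformly continuous. Both values of $K$ are bounded in $L^2$. Therefore
$$\kappa EK(\nu)=E\Gamma(H)+o(1). \tag{9}$$

*(iii) An exact identity.* Add $(\mathbf x,\mathbf x^{\mathrm T}\beta+\epsilon)$ as observation $N+1$, and let $\mathbf b_+$ be the new posterior mean. The gradient of the log posterior density is $-L\beta+\sum_i\mathbf x_i\ell(\epsilon_i)$, which is square integrable. Since $f$ is bounded and absolutely continuous, integration by parts against $\beta-\mathbf b_+$ gives
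$$d=L\,E\|\beta-\mathbf b_+\|^2-\sum_{i=1}^{N+1}E\big[\mathbf x_i^{\mathrm T}(\beta-\mathbf b_+)\ell(\epsilon_i)\big].$$

The terms of the sum are equal by exchangeability. In the last one,
$$\mathbf x^{\mathrm T}(\beta-\mathbf b_+)=V-E(V\mid\mathcal D,\mathbf x,V+\epsilon),$$
and $E\{V\ell(\epsilon)\}=0$. So each term equals $-EK(\nu)$. Using $E\|\beta-\mathbf b_+\|^2\le EH$ and (9), we obtain
$$E\{H/v+\Gamma(H)\}\ge1-o(1). \tag{10}$$

Let $\mathbf e$ be a unit vector in the direction of $\widetilde\beta-\mathbf b$. Since $\|\mathbf C\|\to0$ in probability,
$$\|\widetilde\beta-\beta\|^2\ge\|\Delta\|^2-(\mathbf e^{\mathrm T}\Delta)^2=H-o_P(1).$$
By (8), $(H-h)_+\to0$ in probability. As $H$ has bounded moments, (10) contradicts (6). So, under (6), the probability in (8) stays bounded away from one for large $d$, uniformly over estimators.

*(iv) Lists.* Choose $v'<v$ and $h'>h$ that still satisfy (6). Let $\mathbf W\sim N(0,\sigma^2\mathbf I_d/d)$ be independent of everything else, with $\sigma^{-2}=1/v'-1/v$. Let $\widetilde\beta$ be the point of $\mathcal L$ closest to $\beta+\mathbf W$, and put $\varrho=2\sigma\sqrt{c_1}$.

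With probability at least $1-2e^{-c_1d}$,
$$|\mathbf W^{\mathrm T}(\mathbf b-\beta)|\le\varrho\|\mathbf b-\beta\|\quad\text{for all }\mathbf b\in\mathcal L .$$
On this event, if $\mathcal L$ has a point within $\sqrt h$ of $\beta$, expanding the squared distances gives $\|\widetilde\beta-\beta\|\le\sqrt h+2\varrho$. For small $c_1$, this is at most $\sqrt{h'}$.

Given $\beta+\mathbf W$, the vector $\beta$ is a known translate of a $N(0,v'\mathbf I_d/d)$ vector. Thus $\widetilde\beta$ defines a randomized estimator for the prior with parameter $v'$. The result for single estimators, applied to $(v',h')$, gives (7). □

### 5.2 Proofs of the lower bounds

The next lemma is in the spirit of the measure decompositions of Austin (2018) and Eldan (2020).

**Lemma 5.3.** *Let $\mu$ be a measure of mass at most one on $\{\|\beta\|\le\tau\}$. Suppose that every open ball of radius $\sqrt{h_1}$ has mass at most $e^{-c_1d}$, and let $0<h<h_1$. Then $\mu=\mu_0+\sum_jw_j\nu_j$, where the sum is finite, $w_j>0$, and $\mu_0$ is a measure of mass at most $e^{-c_1d/4}$. The $\nu_j$ are probability measures with*
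$$\nu_j\otimes\nu_j\{\|\beta-\beta'\|^2<2h\}\le3e^{-c_2d},$$
*where $c_2>0$ depends only on $c_1$, $\tau$ and $h_1-h$.*

PROOF. Suppose that the mass of $\mu$ exceeds $e^{-c_1d/4}$. Put $\gamma=c_1d/(16\tau^2)$, and let $\mathbf b$ maximize
$$J(\mathbf b)=\int e^{-\gamma\|\beta-\mathbf b\|^2}\mu(d\beta)$$
over $\mathbb R^d$. A maximizer exists with $\|\mathbf b\|\le\tau$, and $J(\mathbf b)\ge e^{-c_1d/2}$.

Define $\nu(d\beta)=e^{-\gamma\|\beta-\mathbf b\|^2}\mu(d\beta)/J(\mathbf b)$. Then
$$\nu\{\|\beta-\mathbf b\|^2<h_1\}\le e^{-c_1d/2}.$$
The inequality $J(\mathbf b+\mathbf v)\le J(\mathbf b)$ reads
$$\int e^{2\gamma\mathbf v^{\mathrm T}(\beta-\mathbf b)}\nu(d\beta)\le e^{\gamma\|\mathbf v\|^2}\quad\text{for all }\mathbf v .$$
Since $\|\beta'-\mathbf b\|\le2\tau$, Chernoff's bound gives
$$\nu\otimes\nu\{(\beta-\mathbf b)^{\mathrm T}(\beta'-\mathbf b)>h_1-h\}\le e^{-\gamma(h_1-h)^2/(4\tau^2)}.$$
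Outside these three exceptional events, $\|\beta-\beta'\|^2\ge2h$. So $\nu$ has the required property.

Now $J(\mathbf b)\nu\le\mu$. Subtract this measure and repeat. Each step removes mass at least $e^{-c_1d/2}$, so the process ends. □

We next hide a perturbation in the direction of $\beta$. Hidden directions are used in a similar way by Diakonikolas, Kane and Stewart (2017). For $\omega>0$ and $0<a\le1/2$, let $P_\beta^\pm$ be the law with $P(\delta=1)=\bar p$, standard normal covariates given $\delta=1$, and covariate law
$$Q_\beta^\pm(d\mathbf x)=\{1\pm a\sin(\omega\mathbf x^{\mathrm T}\beta)\}\,N(0,\mathbf I_d)(d\mathbf x)$$
given $\delta=0$. Then $\bar p/(1+a)\le p(\mathbf x)\le\bar p/(1-a)$.

Fix $v\in(\tau_0^2,\tau^2)$ and put $\Theta_n=\{\beta:|\|\beta\|^2-v|\le n^{-1/4}\}$. For small $a$, large $n$ and $\beta\in\Theta_n$, the laws $P_\beta^\pm$ satisfy **A1**.

**Lemma 5.4.** *Let the error law possibly depend on $n$. Suppose that the conclusion of Lemma 5.2 holds with $h_1$ in place of $h$ and $N=\lceil n\bar p+n^{2/3}\rceil$. Let $0<h<h_1$, let $a_0>0$ be small enough, and put*
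$$a=a_0\min\{1,n^{-1/2}e^{h\omega^2/2}\}.$$
*Then, for large $n$, every $\omega>0$ and every event $\mathcal A$ determined by the sample,*
$$\sup_{\beta\in\Theta_n}\{P_\beta^+(\mathcal A^c)+P_\beta^-(\mathcal A)\}\ge c_0/3 .$$

PROOF. Draw $\beta\sim N(0,v\mathbf I_d/d)$. With probability tending to one, the sample has at most $N$ complete cases. It can then be formed from the indicators, a set $\mathcal D$ of $N$ complete cases, and $n$ draws from $Q_\beta^\pm$. The joint law of $\beta$, the indicators and $\mathcal D$ does not depend on the sign.

Given $\mathcal D$, go through $\mathbb Q^d$ in a fixed order. Add a point to $\mathcal L$ when its open ball of radius $\sqrt{h_1}$ has posterior mass greater than $e^{-c_1d}$ outside the balls already chosen. The resulting list is measurable and has at most $e^{c_1d}$ points.

Let $\mu$ be the posterior restricted to the uncovered part of $\Theta_n$. By (7), its expected mass is at least $c_0-o(1)$. It satisfies the hypothesis of Lemma 5.3 for rational centers, and hence for all centers by Fatou's lemma.

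Let $\nu$ be one of the components given by that lemma. For standard normal $\mathbf x$,
$$k(\beta,\beta'):=E\sin(\omega\mathbf x^{\mathrm T}\beta)\sin(\omega\mathbf x^{\mathrm T}\beta')\le\tfrac12e^{-\omega^2\|\beta-\beta'\|^2/2}.$$
For either sign, the chi-squared divergence of $\int(Q_\beta^\pm)^{\otimes n}\nu(d\beta)$ from $N(0,\mathbf I_d)^{\otimes n}$ equals
$$\iint\{1+a^2k(\beta,\beta')\}^n\,d\nu\,d\nu-1\ \le\ e^{a_0^2/2}-1+3e^{-c_2d+na_0^2/2}.$$
For small $a_0$ and large $n$, this is at most $1/4$. The two mixtures are then within $1/2$ of each other in total variation.

So, given $\mathcal D$ and the indicators, the sum of the two error probabilities has $\nu$-average at least $1/2$. Sum over the components and average over $\mathcal D$ and the indicators. The prior integral of $P_\beta^+(\mathcal A^c)+P_\beta^-(\mathcal A)$ over $\Theta_n$ is then at least $c_0/2-o(1)$. □

PROOF OF THEOREM 3.1. Let $h<h_1<h_\tau$. Choose $v\in(\tau_0^2,\tau^2)$ so that (6) holds for $h_1$. Then Lemma 5.4 applies.

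Under $P_\beta^\pm$, with $s=\|\beta\|$,
$$\lambda(0)=\pm(1-\bar p)\,a\,\Lambda_s(\omega),\qquad \Lambda_s(\omega)=E\,\Psi(s\zeta)\sin(\omega s\zeta).$$
Since $\lambda$ is decreasing and Lipschitz, $\theta$ has the sign of $\lambda(0)$, and $|\theta|\ge ca|\Lambda_s(\omega)|$.

Suppose that $\Lambda_{\|\beta\|}(\omega)$ has constant sign on $\Theta_n$ and absolute value at least $l_n$ there. Apply Lemma 5.4 to the event $\{\theta_n\ge0\}$ or to its complement. Every estimator then satisfies
$$\sup_{P\in\mathcal P_n}P(|\theta_n-\theta|\ge c\,a\,l_n)\ge c_0/6. \tag{11}$$

a) We have $\Psi(z)=\frac2\pi\int_0^\infty\varphi(t)\sin(tz)\,dt/t$, with uniformly bounded partial integrals. Hence
$$\Lambda_s(\omega)=\frac1\pi\int_0^\infty\frac{\varphi(t)}t\,e^{-s^2(t-\omega)^2/2}\big(1-e^{-2s^2t\omega}\big)\,dt .$$
If $\varphi\ge0$, $\omega\ge1$ and $\tau_0\le s\le\tau$, restricting the integral gives
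$$\Lambda_s(\omega)\ge\frac c\omega\min_{\omega-1/2\le t\le\omega}\varphi(t). \tag{12}$$

Under **A3** we can thus take $l_n=c\varphi(\omega)/\omega$ in (11), for any $\omega\ge1$. The range $t\le1$ contributes $O(n^{-1/2})$ to the supremum that defines $R_n(h)$, and the value at $t=1$ is of that order. Choosing $\omega$ nearly optimal proves a).

b) Up to a constant factor, $\Lambda_{\sqrt v}$ is the Fourier transform of the odd function $\Psi(z)e^{-z^2/(2v)}$. If it had Gaussian decay, Fourier inversion would make $\Psi$ entire. So, for every $b\in(0,1/4)$, there are frequencies $\omega^{(k)}\to\infty$ with
$$|\Lambda_{\sqrt v}(\omega^{(k)})|\ge\exp\{-bh(\omega^{(k)})^2\}.$$

Take $n=\lfloor\exp\{h(\omega^{(k)})^2\}\rfloor$, so that $a=a_0$. Comparing the two normal laws in total variation gives $|\Lambda_{\|\beta\|}-\Lambda_{\sqrt v}|\le Cn^{-1/4}$ on $\Theta_n$. Hence (11) holds with $l_n=n^{-b}/2$ for infinitely many $n$. Since $b$ can be arbitrarily small, b) follows. □

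### 5.3 Proofs of the upper bounds

All probability statements in this section are uniform over $\mathcal P_n$. Choose $c_3>0$ such that $F$ and $G$ each give mass at least $c_3$ to $[-1/c_3,1/c_3]$. Only Lemma 5.5 b) uses **A2**. In the rest of the argument the constants depend on $F$ and $G$ only through $c_3$ and, where it appears, the total variation of $\Psi^{(j)}$.

Put $\mu=E(\chi'(Y)\mid\delta=1)$, so that $\mu\ge c$. Stein's identity gives
$$E(\mathbf X\chi(Y)\mid\delta=1)=\mu\beta. \tag{13}$$

Let $\rho=\mathbf u^{\mathrm T}\beta$. When $\rho>0$, write
$$\beta^*=\frac{\|\beta\|^2}\rho\,\mathbf u=\beta+r\mathbf U,\qquad r^2=\frac{\|\beta\|^4}{\rho^2}-\|\beta\|^2,$$
where $\mathbf U$ is a unit vector orthogonal to $\beta$. Put $r=\infty$ when $\rho\le0$.

Steps 1 and 2 are rotation equivariant, and the law of the complete cases is invariant under rotations that fix $\beta$. Hence, given $r<\infty$, we may take $\mathbf U$ uniform on the unit sphere of $\beta^\perp$.

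**Lemma 5.5.** *a) For any $\kappa$ and $\eta$, there is a finite $h^\circ$ with $P(r^2\le h^\circ)\to1$.*

*b) If **A2** holds and $\kappa>1$, the same is true for any $h^\circ>h_+$, provided that $\eta$ is small enough.*

PROOF. By (13), Chebyshev's inequality and a union bound over $O(\log n)$ candidates, Step 2 maximizes $\rho$ up to $o_P(1)$. Since $r$ decreases with $\rho$, it suffices to exhibit one good candidate.

a) The vector $\mathbf b=\mathbb X^{\mathrm T}\chi(\mathbf y)/N$ satisfies $\mathbf b^{\mathrm T}\beta=\mu\|\beta\|^2+o_P(1)$. With probability tending to one, $\|\mathbf b\|\le\|\mathbb X\|/\sqrt N\le C$. So this candidate has $\rho\ge c$.

b) By passing to subsequences and rotating, we may assume that $\beta$ has equal positive coordinates and that $\|\beta\|^2\to h_0>0$. We condition on the indicators. Then $N/d\to\kappa'=(1-2\eta)\kappa$.

We use the following special case of Theorem 2 of Bayati and Montanari (2011). Let $\mathbf e$ have bounded i.i.d. coordinates independent of $\mathbb X$, and let $g_j\in C_c^\infty$. Starting from $\Delta_0=-\beta$ and $\mathbf m_{-1}=0$, define
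$$\mathbf z_j=\mathbf e-\mathbb X\Delta_j+\frac dN\mathbf m_{j-1},\qquad\mathbf m_j=g_j(\mathbf z_j),\qquad\Delta_{j+1}=\{\operatorname{ave}g_j'(\mathbf z_j)\}\Delta_j+\frac1N\mathbb X^{\mathrm T}\mathbf m_j .$$
Put $h_{j+1}=Eg_j^2(e_1+\sqrt{h_j}\zeta)/\kappa'$. Then, in probability, the empirical law of $\mathbf z_j$ tends to the law of $e_1+\sqrt{h_j}\zeta$, $\|\Delta_{j+1}\|^2\to h_{j+1}$, and $\Delta_{j+1}^{\mathrm T}\beta\to0$.

Now fix a sequence $(s_0,\dots,s_{k-1})$ for which the denominators in the recursion
$$h_{j+1}=\frac{Es_j^2(\epsilon+\sqrt{h_j}\zeta)}{\kappa'\{Es_j'(\epsilon+\sqrt{h_j}\zeta)\}^2} \tag{14}$$
are nonzero. Apply the quoted result to the errors clipped to $[-M,M]$. Take for $g_j$ the multiple of $s_j$ for which $\operatorname{ave}g_j'(\mathbf z_j)\to1$. As $M\to\infty$, the corresponding variances and normalizing constants converge to those in (14).

Clipping alters a fraction $P(|\epsilon|>M)+o_P(1)$ of the errors. The functions $s_j$ and $s_j'$ are bounded and Lipschitz, and $\|\mathbb X\|\le C\sqrt N$ with probability tending to one. By induction on $j$, the vectors $\mathbf b_j-\beta$ and $\mathbf m_j/\sqrt N$ in (2) are therefore within $o_P(1)+o_M(1)$ of their counterparts in the clipped recursion. Here $o_M(1)$ vanishes as $M\to\infty$.

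Thus $\|\mathbf b_k-\beta\|^2\to h_k$ and $(\mathbf b_k-\beta)^{\mathrm T}\beta\to0$. The candidate $\mathbf b_k$ consequently has $r^2\to h_k$.

It remains to show that (14) can reach a value below $h^\circ$. By Lemma 5.1, for small $\eta$ we have $(1-2\eta)\Gamma(x)>1$ for all $x\ge h^\circ$. By (5), the infimum over $s_j\in\mathcal S$ of the right side of (14) is
$$D(h_j),\qquad\text{where } D(x)=\frac{x}{(1-2\eta)\Gamma(x)}.$$
Let $x_*$ be the infimum of the values reachable in one or more steps. If $x_*\ge h^\circ$, then $D(x_*)<x_*$. By continuity, one more step from a reachable value near $x_*$ gives a value below $x_*$. This is a contradiction, so $x_*<h^\circ$.

The sequence that reaches a value below $h^\circ$ is eventually among those tried in Step 1. □

**Lemma 5.6.** *We have $\widehat\beta=\{1+O_P(n^{-1/2})\}\beta^*$ and $\widehat r^{\,2}=r^2+O_P(n^{-1/2})$. If $\varphi_Z$ and $\varphi_F$ denote the characteristic functions of $Z$ and $\epsilon$, then*
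$$\int_0^\infty e^{-\widehat r^{2}t^2/2}\left\{\frac{|\widehat\varphi_Z-\varphi_Z|(t)}{t(1+t)^3}+\frac{|\widehat\varphi_F-\varphi_F|(t)}{(1+t)^4}\right\}dt=O_P(n^{-1/2}). \tag{15}$$

PROOF. We work on the event $r^2\le h^\circ$, on which $\rho\ge c$. By (13), the three averages in Step 3 are conditionally unbiased for $\mu$, $\mu\rho$ and $\mu^2\|\beta\|^2$. Since $|\chi|,|\chi'|\le1$, their variances are $O(1/n)$, $O(1/n)$ and $O(1/n+d/n^2)$. This proves the first two claims.

Replacing $\widehat\beta$ by $\beta^*$ changes each of the two empirical averages that define $\widehat\varphi_Z$ and $\widehat\varphi_F$ by at most $t\,O_P(n^{-1/2})$. The $O_P$ term does not depend on $t$.

Given the first two blocks, $\operatorname{ave}e^{\mathrm it\mathbf x_i^{\mathrm T}\beta^*}$ has standard deviation at most $Ct/\sqrt n$. Its mean is $\phi(\mathbf U)$, where
$$\phi(\mathbf v)=Ee^{\mathrm it(Z+r\mathbf X^{\mathrm T}\mathbf v)}$$
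and the expectation is over $\mathbf X$ only. By (4), $\phi$ is $Ct$-Lipschitz.

Represent $\mathbf U$ as the normalized projection on $\beta^\perp$ of a vector $\mathbf W\sim N(0,\mathbf I_d/d)$ independent of $r$. Then $E\|\mathbf U-\mathbf W\|\le C/\sqrt d$. By the Gaussian Poincaré inequality, $\phi(\mathbf W)$ has standard deviation at most $Ct/\sqrt d$ given $r$. By (4), its conditional mean is
$$E\,e^{\mathrm itZ}e^{-r^2t^2\|\mathbf X\|^2/(2d)}=\varphi_Z(t)e^{-r^2t^2/2}+O(t/\sqrt d).$$
So $\operatorname{ave}e^{\mathrm it\mathbf x_i^{\mathrm T}\beta^*}$ is within $Ct/\sqrt n$ of $\varphi_Z(t)e^{-r^2t^2/2}$ in $L^1$.

The complete-case residuals $y_i-\mathbf x_i^{\mathrm T}\beta^*$ are conditionally i.i.d. with law $F*N(0,r^2)$. Their average cosine is therefore within $C/\sqrt n$ of $\varphi_F(t)e^{-r^2t^2/2}$ in $L^1$.

Finally, $|e^{-r^2t^2/2}-e^{-\widehat r^{2}t^2/2}|\le t^2|r^2-\widehat r^{\,2}|/2$, and truncating $\widehat\varphi_F$ can only reduce its error. Integrating these bounds and using Markov's inequality gives (15). □

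PROOF OF THEOREM 3.2. Choose $h^\circ\in(h_+,h)$. Take $\eta$ so small that Lemma 5.5 b) applies and $h^\circ+2\eta\le(1-\eta)^3h$. For arbitrary $\kappa$ and $\eta$, take instead $h^\circ$ from Lemma 5.5 a), and choose $h$ to satisfy the same inequality.

With probability tending to one, $\widehat r^{\,2}+\eta\le(1-\eta)^3h$. Then $(1-\eta)\Omega\ge\omega_n(h)$, and for $0\le t\le\Omega$,
$$\frac{(1+t)^4e^{\widehat r^{2}t^2/2}}{\sqrt n}\le\frac{Ce^{(\widehat r^{2}+\eta)t^2/2}}{\sqrt n}\le C\min\Big\{n^{-\eta/2},\frac{e^{ht^2/2}}{\sqrt n}\Big\}. \tag{16}$$

The function $\Psi$ is odd and is at least $c_3$ beyond $1/c_3$. Together with (4), this gives $|\theta|\le M-1$ for a constant $M$. The law of $Z+\xi$ dominates $\bar p\,N(0,\|\beta\|^2)*G$, whose density is bounded below on $[-M,M]$. Hence
$$|\lambda(a)|\ge c|a-\theta|\quad\text{for }|a|\le M. \tag{17}$$

Let $\lambda_\Omega$ be (3) with $\varphi_Z$ in place of $\widehat\varphi_Z$. By Fourier inversion, $\|\lambda_\Omega-\lambda\|_\infty\le B_n(h)$.

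We also have $\lambda_\Omega(a)=\int\lambda(a-x/\Omega)k(x)\,dx$, where $k$ is the Schwartz function with Fourier transform $w$. This function has integral one and vanishing moments of every positive order. If $\Psi^{(j)}$ is a finite measure, then $\lambda^{(j)}$ is bounded, because $Z$ has a bounded density. Taylor's formula then gives
$$\|\lambda_\Omega-\lambda\|_\infty\le C\Omega^{-j}\le C(\log n)^{-j/2}.$$
This bound always holds with $j=1$, since $\Psi'$ has mass two.

By (15) and (16), $\|\widehat\lambda-\lambda_\Omega\|_\infty=O_P(R_n(h))$ when $G$ is known. For the adaptive estimate, write
$$\widehat\varphi_F\widehat\varphi_Z-\varphi_F\varphi_Z=\widehat\varphi_F(\widehat\varphi_Z-\varphi_Z)+(\widehat\varphi_F-\varphi_F)\varphi_Z .$$
We have $|\widehat\varphi_F|\le1$, and $|\operatorname{Im}\{e^{-\mathrm ita}\varphi_Z(t)\}|\le Ct$ for $|a|\le M$. Then (15) and (16) bound the difference from $\lambda_\Omega$ by $O_P(n^{-\eta/2})$ on $[-M,M]$.

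In both cases the estimated function is continuous and, with probability tending to one, changes sign on $[-M,M]$. Its zero closest to the origin then lies in this interval, and (17) gives a) and b).

For c), note that $\|E\mathbf X\|\le C$ and $\mathbf U$ is uniform, so $(E\mathbf X)^{\mathrm T}\mathbf U=O_P(d^{-1/2})$. The claim follows from Lemma 5.6 and Chebyshev's inequality. □

### 5.4 Proofs of the consequences

PROOF OF COROLLARY 3.1. a) If $\varphi$ has Gaussian decay, then $R_n(h)+B_n(h)=O(n^{-c})$ for some $c>0$, and Theorem 3.2 applies. Conversely, suppose that $n^{-c}$ is attainable and fix $h<h_\tau$. Theorem 3.1 gives
$$\varphi(\omega_n(h))\le C\omega_n(h)\,e^{-ch\omega_n(h)^2}$$
for large $n$. Since $\varphi$ is monotone, it has Gaussian decay.

b) Uniqueness of the root for self-decomposable $F$ is Lemma 5.1 c). For each $h>0$,
$$-\log B_n(h)\sim c(\log n/h)^{\gamma/2},\qquad-\log R_n(h)\sim\min\{c(\log n/h)^{\gamma/2},\tfrac12\log n\}.$$
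To check the second relation for $\gamma<2$, note that the range $t\le(1-\varrho)\omega_n(h)$ contributes at most a negative power of $n$. For $\gamma=2$, put $t^2=x\log n$. The limiting exponent is piecewise linear in $x$, and its optimum is at $x=0$ or $x=1/h$.

Now take $h$ slightly above $h_*$ in Theorem 3.2. In Theorem 3.1, take $h$ slightly below $h_*$ and $\tau$ large.

c) For Laplace errors, $\varphi(t)\asymp t^{-2}$ as $t\to\infty$, and $\Psi'''$ is a finite measure. Use Theorems 3.1 a) and 3.2 b). For the median of $Z$ we have $\varphi\equiv1$, so $R_n(h)\asymp(\log n)^{-1/2}$. Use Theorems 3.1 a) and 3.2 a), with $j=1$. □

PROOF OF THEOREM 3.3. The constant $c_3$ can be chosen uniformly over $\mathcal F_\alpha$. The proof of Theorem 3.2 b), with Lemma 5.5 a) and $j=1$, therefore gives the upper bound.

For the lower bound, let $H$ have density proportional to $(1+\cos\omega x)e^{-x^2/2}$, and take $F=G=(1-\alpha)N(0,1)+\alpha H$. The density of $F$ is at most twice the standard normal density, and
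$$\varphi(t)\ge\tfrac\alpha4e^{-(t-\omega)^2/2}. \tag{18}$$

We verify (7) with $c_1=1$, uniformly in $\omega$. Fix $v\in(\tau_0^2,\tau^2)$. With probability tending to one, the design matrix of $\mathcal D$ satisfies $\|\mathbb X\|^2\le Cd$. On this event, and under standard normal errors, the posterior is normal with precision at most $(C+1/v)d\,\mathbf I_d$.

A ball of radius $\sqrt{h_1}$ has volume at most $(2\pi eh_1/d)^{d/2}$. Its posterior mass is therefore at most $\{e(C+1/v)h_1\}^{d/2}$. Changing the error law to $F$ multiplies probabilities by at most $2^N$. So a list of $e^d$ points comes within $\sqrt{h_1}$ of $\beta$ with probability at most
$$o(1)+2^Ne^d\{e(C+1/v)h_1\}^{d/2}.$$
This tends to zero for a small fixed $h_1$.

Apply Lemma 5.4 with $h=h_1/2$ and $\omega=\omega_n(h)$, so that $a=a_0$. By (12) and (18), inequality (11) holds with $l_n=c\alpha/\omega_n(h)$, which is of order $(\log n)^{-1/2}$. □
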